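# A Primal-Dual Algorithm for Covering Intersecting Families Within a Factor Less Than Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized polynomial-time algorithm for choosing a cheap set of undirected edges that crosses every member of an intersecting set family. For arbitrary non-negative costs, its expected cost is at most $2-\varepsilon$ times the optimum, where $\varepsilon>0$ is a very small absolute constant. The family is given by an oracle for the smallest member containing one or two specified vertices. Intersecting families are a subclass of the uncrossable families, for which Williamson, Goemans, Mihail and Vazirani obtained the factor 2. To our knowledge, with general costs that factor had been improved within this subclass only for special families, such as the minimum cuts of a graph.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with costs $c:E\to\mathbb Q_+$, and let $\mathcal F$ be a family of non-empty subsets of $V$. We study the integer program

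$$(IP)\qquad \text{Min}\ \sum_{e\in E}c_ex_e\quad\text{subject to}\quad \sum_{e\in\delta(S)}x_e\ge 1\ \ (S\in\mathcal F),\qquad x\in\{0,1\}^E .$$

We call the edges of $G$ *links* and the feasible link sets *covers*. We assume that a cover exists and write OPT for the minimum cost.

Williamson, Goemans, Mihail and Vazirani [14] gave a primal-dual 2-approximation algorithm for $(IP)$ when $\mathcal F$ is *uncrossable*: for all $A,B\in\mathcal F$, either $A\cap B,A\cup B\in\mathcal F$ or $A-B,B-A\in\mathcal F$. Their guarantee follows from the uncrossing axiom alone. We ask whether an uncrossing axiom alone can also give a factor below 2, and show that it can for the following class.

- [Intersecting] If $A,B\in\mathcal F$ and $A\cap B\neq\emptyset$, then $A\cap B\in\mathcal F$ and $A\cup B\in\mathcal F$.

We assume an oracle that, given vertices $u,v$ (possibly equal), returns the smallest member containing both or reports that there is none.

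**Theorem 1.1** There is an absolute constant $\varepsilon>0$ and a randomized polynomial-time algorithm that, given $G$, $c$ and this oracle for an intersecting family $\mathcal F$, returns a cover of expected cost at most $(2-\varepsilon)\,\mathrm{OPT}$.

The comparison is with the integer optimum. The linear relaxation of $(IP)$ has a gap tending to 2 already for spanning trees, which are a special case.

**Corollary 1.2** With arbitrary non-negative link costs, each of the following problems has a randomized $(2-\varepsilon)$-approximation algorithm.

(a) Cross every minimizer, among the non-empty proper subsets of $V$, of a symmetric submodular function given by a value oracle. This includes raising the edge-connectivity of a hypergraph by one with links.

(b) Given a digraph with $k-1$ arc-disjoint paths from every other vertex to a vertex $z$, raise this number to $k$ by buying links, each of which supplies an arc in both directions.

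*Proof:* In (a), fix any vertex $z$. In both problems it suffices to cross the deficient sets that avoid $z$. These form an intersecting family by submodularity, and submodular function minimization supplies the oracle. ■

Our starting point is the classical way of obtaining the factor 2, which replaces links by arcs and solves a directed problem exactly [7, 8]. This pays twice for a link that serves both of its ends. We solve the directed problem by raising dual variables. At a few random times we insert discounted *compound arcs*, each standing for a link followed by a path. If the directed optimum is near $2\,\mathrm{OPT}$, an optimal cover can collect many of these discounts, and so the dual value falls. When we recover a cover, we repay enough of the discounts by making links serve both ends.

The closest earlier results concern particular intersecting families. For tree augmentation, Adjiashvili [1] went below 2 with bounded costs, and Traub and Zenklusen [12] did so with general costs; see Cohen-Addad, Drygala, Klein and Svensson [5] for more recent progress. For the minimum cuts of a graph, Byrka, Grandoni and Jabal Ameli [4] treated unit costs, and Traub and Zenklusen [13] obtained $1.5+\epsilon$ with general costs. These ratios are far better than ours, but the algorithms work on a tree or cactus representing the cuts, and a general intersecting family has no such representation. Bansal, Cheriyan, Grout and Ibrahimpur [3] and Nutov [11] extended [14] in another direction, to larger classes with larger constants.

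Our analysis distinguishes whether the optimum is nearly tight for the dual solution. We take this idea from the Steiner forest algorithms of Ahmadi et al. [2] and Gupta and Traub [10]. Steiner families are not intersecting, however, and we do not settle the case of all uncrossable families.

Sections 2 and 3 describe the directed problem and the algorithm. Section 4 shows how a cover is recovered, and Section 5 bounds the dual solution. Section 6 combines the two bounds, and Section 7 lists what remains open.

## 2 The Primal-Dual Method for Intersecting Families

Add a new vertex $r$, the *root*. For a vertex or link $x$, let $H(x)$ be the smallest member of $\mathcal F$ containing $x$, or $V\cup\{r\}$ if there is none. Form a digraph, without loops, with two kinds of arcs:

- a *free arc* $v\to s$ of cost 0 for each $v\in V$ and $s\in H(v)$;
- a *link arc* $u\to s$ of cost $c_e$ for each link $e$, each end $u$ of $e$, and each $s\in H(e)$.

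In particular, the link $uv$ has the arcs $u\to v$ and $v\to u$.

**Lemma 2.1** A link set $J$ is a cover if and only if every vertex reaches $r$ along free arcs and arcs of links in $J$.

*Proof:* If $A\in\mathcal F$ is not crossed by $J$, none of these arcs leaves $A$. Conversely, suppose that the set $A$ reachable from some vertex misses $r$. Then $A$ is the union of the sets $H(v)$ for $v\in A$ and $H(e)$ for $e\in J$ meeting $A$. These are members of $\mathcal F$ and form a connected hypergraph, so $A\in\mathcal F$. Since $e\subseteq H(e)$, no link of $J$ crosses $A$. ■

Fix an optimal cover $M$, and order the vertices, starting with $r$, so that each has a free arc or an arc of $M$ to an earlier one. Choose one such arc for each vertex. When it belongs to a link $e$, redirect it to the earliest vertex of $H(e)$. The result is an arborescence $B^*$, directed toward $r$, with $c(B^*)\le2\,\mathrm{OPT}$. A link of $M$ has at most two arcs in $B^*$. If it has two, they have the same head, and we call them *twins*.

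Let $n=|V|$. We guess the largest cost $c_{\max}$ in $M$, delete the more expensive links, and replace $c_e$ by $\lceil n^2c_e/c_{\max}\rceil$. (The case $\mathrm{OPT}=0$ is trivial.) At the loss of a factor $1+1/n$, the costs are now integers and $n^2\le \mathrm{OPT}\le n^3$. Instances below a constant size are solved by enumeration, so we assume that $n$ is large.

We raise dual variables as in the arborescence algorithm of Edmonds and Fulkerson [6, 9]. Each arc has a *reduced cost* $\rho$, initially its cost, and is *tight* if $\rho=0$. An *active set* is a strong component of the tight arcs, other than $\{r\}$, that no tight arc leaves. In *step* $t=0,1,2,\dots$ we decrease by one the reduced cost of every arc leaving an active set. The *load* of an arc is its total decrease so far. Let $\nu_t$ be the number of active sets in step $t$. The process stops when there are none, and its dual value is
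$$D=\sum_t\nu_t .$$

Between steps we may insert new arcs with positive integer reduced costs. The following facts hold regardless of such insertions.

- Every vertex has a tight path to $r$ or to an active set.
- Each active set contains a set that was active in the preceding step, so $\nu_t$ is non-increasing.
- The sets that have been active so far, called *moats*, form a laminar family.

The *nodes* at a given time are the maximal moats, together with the vertices lying in no moat.

Fix a small constant $\eta>0$. An active set $S$ in step $t$ is *crowded* if some arc of reduced cost at most $\eta t$ leads from $S$ to a vertex with a tight path to $r$ or to another active set.

**Lemma 2.2** The number of crowded sets, summed over all steps, is at most $2\eta D$.

*Proof:* Let $t'=t+\lfloor\eta t\rfloor$. Suppose that an active set $S'$ of step $t'$ contains exactly one active set $S$ of step $t$. Then $S$ lay inside an active set in every intermediate step. Hence every arc from $S$ with reduced cost at most $\eta t$ has its head in $S'$, and $S$ was not crowded. At least $2\nu_{t'}-\nu_t$ sets $S'$ are of this kind, so at most $2(\nu_t-\nu_{t'})$ sets are crowded.

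Write $\nu_t=|\{i:t<T_i\}|$, so that $\sum_iT_i=D$. Each $i$ contributes to $\nu_t-\nu_{t'}$ for at most $\eta T_i$ values of $t$. ■

## 3 Approximation Algorithm for an Intersecting Family

Put
$$\gamma=10^{-3},\qquad \lambda=\eta^2/16,\qquad p=\eta^2,\qquad \theta=\eta^4 .$$
The constant $\eta$ is taken sufficiently small. Constants hidden in $O(\cdot)$ do not depend on it.

Arcs are inserted at *stages*. Let $t^-$ be the time of the latest stage, or 0 if there has been none. The steps since $t^-$ form the current *period*. Time $t$ is *eligible* if $t\ge1/(\eta\theta)$ and $t^-\le\lambda t$. At an eligible time we hold a *long stage* with probability $p/t$, a *short stage* with probability $p/t$, and otherwise no stage.

Let $y_S$ be the number of steps of the current period in which $S$ was active, and put
$$b(v,Y)=\sum_{S:\,v\in S\subseteq Y}y_S .$$
In both definitions below, $u\to s$ ranges over the arcs with $\rho(u\to s)\ge\lambda t$ of all links $e=uv$. Paths use the arcs present before the stage and may have no arcs.

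**Long stage.** Suppose that $u$ and $v$ lie in different nodes. Take any moat $Y$ with $b(v,Y)\ge4\lambda t$ and any vertex $w\ne u$. For an arc $\alpha$, define
$$\rho^Y(\alpha)=\rho(\alpha)+\sum\{y_S:S\supsetneq Y,\ \alpha\text{ leaves }S\}.$$
Let $Q$ be a $\rho^Y$-shortest path from $s$ to $w$ that avoids $Y$, if one exists. Insert a compound arc $u\to w$ with reduced cost
$$\big\lfloor\rho(u\to s)+\max\{\rho^Y(Q),\lambda t\}-\lambda t/2\big\rfloor .$$

**Short stage.** Suppose that $u$ and $v$ lie in distinct active sets $X$ and $Y$, with $b(v,Y)\ge4\lambda t$. Let $T$ be a third active set or $\{r\}$, and let $w\in T$. Let $Q$ be a $\rho$-shortest path from $s$ to $w$ that meets no active set other than $T$. If $Q$ exists and $\rho(Q)\le\lambda t$, insert a compound arc $u\to w$ with reduced cost
$$\big\lfloor\rho(u\to s)+\rho(Q)/2-\theta t\big\rfloor .$$
We call $X$ its *owner*, $Y$ its *mate* and $T$ its *target*. The arc is *ripe* if
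$$\rho(u\to s)+\rho(Q)\le b(v,Y)-3\lambda t .$$

For eligible $t$, consider the ripe arcs that a short stage would insert at time $t$. Let $R_t$ be the largest number of pairwise disjoint pairs {owner, mate} among them. For other $t$, put $R_t=0$.

```
Input:  G, costs c, and an oracle for an intersecting family
Output: A cover

1  Build the digraph of Section 2;  t ← 0
2  While there is an active set
3      If t is eligible, hold a long or a short stage, each with probability p/t
4      Decrease ρ by 1 on every arc leaving an active set;  t ← t + 1
5  Choose a tree of tight arcs on the final nodes
6  For each period, from last to first
7      Expand the tree, replace compound arcs, and buy shared links (Section 4)
8  Output the bought links and the links whose arcs are in the tree
```
*Figure 1: The algorithm for intersecting families.*

Since $B^*$ leaves every active set, $D\le2\,\mathrm{OPT}$. Thus there are $O(n^3)$ steps and $O(\log n)$ stages, and each stage consists of polynomially many shortest path computations. Put
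$$\Delta=2\,\mathrm{OPT}-D\ \ge 0 .$$
The performance guarantee rests on two lemmas.

**Lemma 3.1** For every outcome of lines 1–4, lines 5–8 can be carried out in polynomial time and return a cover of expected cost at most
$$D+\sum_{\text{short stages }t}(1+\eta)\,\theta t\,\Big[\big(1+\tfrac{\gamma}{10}\big)\nu_t-2\gamma R_t\Big].$$

**Lemma 3.2 [Main Lemma]** If $\mathbb E[\Delta]\le3p\theta\,\mathrm{OPT}$, then
$$\mathbb E[\Delta]\ge(2-O(\eta))\,p\theta\,\mathrm{OPT}\qquad\text{and}\qquad\mathbb E\Big[\sum_tR_t\Big]\ge\big(\tfrac12-O(\eta)\big)\mathrm{OPT}.$$

## 4 Recovering a Cover

In this section we prove Lemma 3.1. A *tree on the nodes* consists of one arc leaving each node other than $\{r\}$, chosen so that all nodes reach $r$. We treat the end of the process as a stage that inserts nothing. At that time there is a tree of tight arcs.

Fix a stage at time $t$. Let $\rho$ and $\rho^-$ be the reduced costs just after this stage and just after the preceding one. Call the nodes at time $t^-$ *atoms*. (In the first period, $\rho^-=c$ and the atoms are single vertices.) Let $\mathcal L$ be the laminar family consisting of the atoms and the sets active at some time in $[t^-,t]$.

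Given a tree on the nodes, we shall buy some links and construct a tree on the atoms that uses no compound arc of this stage. We shall ensure that
$$c(\text{links bought})+\rho^-(\text{new tree})\le\rho(\text{old tree})+\sum_{S\in\mathcal L}y_S+\text{loss}.\tag{1}$$

The new tree may contain *copies* of arcs of the links just bought. A copy is given $\rho^-=0$. Its reduced cost at earlier times is obtained by adding back the loads, as for any other arc, so it is never negative.

Summing (1) over the periods bounds the cost of the output by $D$ plus the total loss. The output is a cover by Lemma 2.1. It remains to establish (1) and to bound the loss.

### Attaching sets

For $S\in\mathcal L$ and an arc $\alpha$ leaving $S$, put
$$\rho_S(\alpha)=\rho^-(\alpha)-\sum\{y_{S'}:S'\subseteq S,\ \alpha\text{ leaves }S'\}.$$
When $S$ is a node, this equals $\rho(\alpha)$.

**Lemma 4.1** We can choose an arc leaving each atom of $S$ so that one of these arcs is $\alpha$, the others stay inside $S$ and lead to $\alpha$, and their total $\rho^-$-cost is $\rho_S(\alpha)+\sum_{S'\subseteq S}y_{S'}$.

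*Proof:* The claim is trivial for an atom. Otherwise, the children of $S$ in $\mathcal L$ are strongly connected by arcs that were tight when $S$ became active. Such an arc $\beta$ from one child $C$ to another has $\rho_C(\beta)=0$. Among these arcs choose an arborescence directed toward the child containing the tail of $\alpha$, and apply induction to each child. ■

When the head of $\alpha$ is already connected to $r$, we call this operation *attaching $S$ by $\alpha$*, at *charge* $\rho_S(\alpha)$. The same proof shows that once some children of $S$ are attached, the others can be attached at charge 0. The sets that we attach will be disjoint. So (1) follows if the charges and purchases total at most $\rho(\text{old tree})+\text{loss}$.

We use two further operations.

*Following a path.* Given a path to an attached vertex, cut it at its first attached vertex and remove any loops at the level of nodes. Then attach the nodes it still visits by its arcs. The charge is at most the $\rho$-length of the path.

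*Sharing a link.* Suppose that a node $X$ is to be attached by the arc $u\to s$ of $e=uv$, and that $v$ lies in an unattached set $Y\in\mathcal L$ disjoint from $X$. Buy $e$, attach $X$ by a copy of $u\to s$, and attach $Y$ by a copy of $v\to u$. The load of $u\to s$ before this period is at most $t^-\le\lambda t$. Hence the purchase and the two charges total
$$c_e-b(u,X)-b(v,Y)\le\rho(u\to s)+\lambda t-b(v,Y).\tag{2}$$

**Lemma 4.2** At a long stage, (1) can be achieved with no loss.

*Proof:* Process the nodes so that each comes after its parent in the old tree, skipping those already attached. After each turn the attached vertices will form a union of nodes. If the arc of the current node $X$ was not inserted at this stage, attach $X$ by it.

Otherwise the arc is a compound arc with data $u,v,s,Y,Q$, and its reduced cost is at least
$$\rho(u\to s)+\max\{\rho^Y(Q),\lambda t\}-\lambda t .$$
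Cut $Q$ at its first attached vertex, and let $\hat Y\neq X$ be the node containing $Y$. In each of the following cases we spend no more than the displayed amount.

1. If $\hat Y$ is attached, attach $X$ by $u\to v$. The charge is at most $\rho(u\to s)$.

2. Otherwise, if $Q$ meets $X$, follow $Q$ from its last vertex in $X$. The charge is at most $\rho(Q)$. This suffices because $\rho(u\to s)\ge\lambda t$.

3. Otherwise, split $\hat Y$ into *pieces*, the maximal members of $\mathcal L$ inside it that do not properly contain $Y$. Follow $Q$, treating the pieces as nodes, at charge at most $\rho^Y(Q)$. The piece $Y$ is still unattached, so we can share $e$ between $X$ and $Y$. By (2) this costs at most $\rho(u\to s)-3\lambda t$. Finally, go through the sets properly containing $Y$ from smallest to largest, attaching the remaining pieces at charge 0.

The arcs of skipped nodes have non-negative reduced costs, so the lemma follows. ■

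**Lemma 4.3** At a short stage with $\nu$ active sets, (1) can be achieved with expected loss at most $(1+\eta)\theta t\nu$. If $R_t\ge\nu/20$, this bound can be multiplied by $1-\gamma$.

*Proof:* Call an active set a *claimant* if its arc in the old tree was inserted at this stage, and let $N$ be the number of claimants. Give each claimant the budget $\rho(u\to s)+\rho(Q)/2$, and give every other node the reduced cost of its arc. As $\theta t+1\le(1+\eta)\theta t$, the budgets exceed $\rho(\text{old tree})$ by at most $(1+\eta)\theta tN$.

A claimant has two options. It can *go to its mate* by $u\to v$, at charge $\rho(u\to s)$. Or it can *go to its target* by $u\to s$ and $Q$, at charge at most $\rho(u\to s)+\rho(Q)$. Following $Q$ attaches only inactive nodes.

We first make a basic plan. Process the active sets with ancestors in the old tree first, skipping those already planned.

- A set that is not a claimant follows the old tree toward the next active set or the root, which we call its *parent*.
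- A claimant whose mate is not yet planned goes to its target, which becomes its parent. It shares its link with its mate, and becomes the parent of the mate.
- A claimant whose mate is already planned goes to its mate. We call such a claimant *regular*. Both its mate and its target were planned before it.

Inactive nodes that remain at the end use their old arcs.

Let $g$ be the number of times the second case occurs. By (2), each occurrence saves at least $2\lambda t$ from the budgets, and the other cases stay within budget. This proves the first assertion. It also proves the second when $N\le(1-\gamma)\nu$.

Assume therefore that $N>(1-\gamma)\nu$ and $R_t\ge\nu/20=50\gamma\nu$. We show how to save $2\lambda t$ on at least $\gamma^2\nu$ occasions in expectation. For small $\eta$ this exceeds $(1+\eta)\theta t\nu$, so there is no loss at all.

If $g\ge\gamma\nu$, the basic plan suffices. Otherwise fewer than $3\gamma\nu$ active sets are not regular. Let $\mathcal M$ consist of the regular sets that are the mate of some regular set and are not the parent of any non-regular set. Put $\mu=|\mathcal M|$.

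*Case 1: $\mu\ge10\gamma\nu$.* For each $Y\in\mathcal M$, designate a regular set whose mate is $Y$. Sample the members of $\mathcal M$ independently with probability $q=\mu/(4\nu)$. Discard a sampled set $Y$ if its designated set is sampled, or if some regular set with mate $Y$ has a sampled target. A mate differs from both the owner and the target, so the remaining collection $\mathcal Y$ has expected size at least
$$q\mu-2q^2\nu=\frac{\mu^2}{8\nu}\ge\gamma^2\nu .$$

Carry out the plan without the sets of $\mathcal Y$, except that a regular set whose mate is in $\mathcal Y$ now goes to its target. That target is not in $\mathcal Y$. A regular set changes option with probability at most $q\le1/2$, so its expected charge is within its budget. Each $Y\in\mathcal Y$ then shares the link of its designated set, which saves at least $2\lambda t$ by (2).

*Case 2: $\mu<10\gamma\nu$.* Call a regular set a *leaf* if it is neither the mate of a regular set nor the parent of a non-regular set. Fewer than $16\gamma\nu$ active sets are not leaves. So there are at least $34\gamma\nu$ disjoint pairs of leaves that are owner and mate of a ripe arc. A greedy choice finds half as many.

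Each pair has one target. The digraph joining a pair to the pair containing its target has out-degree at most one, and is therefore 3-colorable. Thus we can keep at least $\gamma\nu$ pairs, none of which contains the target of a kept pair.

Carry out the plan without the sets in these pairs. Then let each owner go to the target of its ripe arc and share the link with its mate. By (2) and ripeness, the total for each pair is at most $-2\lambda t$. ■

Since $R_t\le\nu_t/2$, we have
$$\nu_t\cdot\mathbf 1[R_t\ge\nu_t/20]\ \ge\ 2R_t-\nu_t/10 .$$
Lemma 3.1 now follows from Lemmas 4.2 and 4.3.

## 5 Proof of Lemma 3.2

Throughout this section we assume that $\mathbb E[\Delta]\le3p\theta\,\mathrm{OPT}$.

### The reference arborescence

For the analysis we maintain an arborescence $Z$ on $V\cup\{r\}$. It is initially $B^*$ and changes only at stages. Besides arcs of the algorithm, it may contain *jumps*. A jump stands for a path of arcs that were tight when the jump was created, and has reduced cost 0. Such a path never leaves a set that is active then or later.

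Let $\nu_t+x_t$ be the number of arcs of $Z$ that leave active sets in step $t$. Thus $x_t\ge0$. Put $\Xi=\sum_tx_t$.

At each time $t$ we decompose $Z$ as follows. This is only a computation and does not itself change $Z$. The *anchors* are $r$ and the tails of the arcs of $Z$ that leave active sets. Every vertex $w$ has a tight path to some anchor $h(w)$, and we take $h(w)=w$ for anchors.

As long as there is an untrimmed non-anchor $w$ for which $h(w)$ is not a descendant of $w$ in the current arborescence, *trim* $w$: replace its arc by a jump to $h(w)$. The old arc is also called trimmed. All choices are made by a fixed rule.

**Lemma 5.1** The untrimmed arcs can be partitioned into paths $P_a$, one starting at each anchor $a\ne r$, with no anchors as interior vertices. The anchors can be ordered, with $r$ first, so that the following holds. If $P_a$ ends at $w$, then $h(w)$ precedes $a$; and if $w$ is an interior vertex of $P_{a'}$, then $a'$ precedes $a$.

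*Proof:* After trimming, each untrimmed non-anchor $w$ has a child whose subtree contains $h(w)$. Call it the *first child*. Let $P_a$ begin with the arc of $a$ and continue as long as it enters an untrimmed non-anchor from its first child. Children of non-anchors are untrimmed, so descending through first children leads to an anchor. Hence the paths partition the untrimmed arcs.

Order the anchors by a depth-first preorder that visits first children first. If the end $w$ of $P_a$ is an anchor or is trimmed, then $h(w)$ is an ancestor of $a$. Otherwise $h(w)$ and the start of the path through $w$ lie under the first child of $w$, while $a$ lies under a later child. ■

We shall bypass subpaths of the $P_a$ and *release* their interior vertices, giving each released vertex $w$ a jump to $h(w)$. This leaves an arborescence. Indeed, by induction along the order of Lemma 5.1, every anchor, every unreleased interior vertex and every end of a path still reaches $r$.

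An arc of $B^*$ that is still in $Z$ is *heavy* at time $t$ if its link costs more than $t/\eta$. If $h_t$ is the number of heavy arcs, then $\sum_th_t\le2\eta\,\mathrm{OPT}$, summing over $t\geq1$.

At a stage, we replace $Z$ by an arborescence of minimum reduced cost among those that contain all untrimmed heavy arcs. It may use jumps and the new compound arcs. The decrease in $\rho(Z)$ is the *saving* of the stage, and is at least the reduced cost of the trimmed arcs.

Let $g^L_t$ and $g^S_t$ be the savings that a long and a short stage would give at time $t$, or 0 if $t$ is not eligible. They are determined before the random choice at time $t$. Since $\rho(Z)$ remains non-negative,
$$\Delta\ge\Xi+\sum\text{savings},\qquad\text{and hence}\qquad \mathbb E[\Delta]\ge p\,\mathbb E\sum_t\frac{g_t^L+g_t^S}{t}.\tag{3}$$

### Good links

Consider a link $e\in M$ with twin arcs in $B^*$, and write $c=c_e$. Let $t_e$ be the first time at which one of the twins has load at least $\eta c$. Thus $t_e\ge\eta c$. Put $\zeta=\lambda\eta/4$. For a given outcome of the algorithm, call $e$ *good* if the following conditions hold.

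(G1) We have $c\ge1/(\eta^2\theta)$, no stage occurs in $[\lambda\eta c,\,2c/\eta]$, and both twins are in $Z$ throughout that interval.

(G2) For each twin, the following three quantities total at most $\zeta c$:

- its final reduced cost;
- the number of steps in which it leaves an active set that another arc of $B^*$ also leaves;
- the number of steps in which it belongs to $Z$ and leaves an active set that another arc of $Z$ also leaves.

(G3) We have $t_e\le c/\eta$.

Let $\mathcal G$ be the set of good links.

**Lemma 5.2** $\mathbb E[c(\mathcal G)]\ge(1-O(\eta))\,\mathrm{OPT}$.

*Proof:* The quantity $\Delta$ is the sum of three non-negative terms: $2\,\mathrm{OPT}-c(B^*)$, the final reduced cost of $B^*$, and the number of arcs of $B^*$ leaving active sets in excess of one per set and step. Hence the links of $M$ without twins cost at most $\Delta$. Using (3) as well, the links violating (G2) cost at most $4\Delta/\zeta$. Both amounts are $O(\eta)\mathrm{OPT}$ in expectation.

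For (G1), the links that are too cheap cost $O(n/(\eta^2\theta))\le\eta\,\mathrm{OPT}$ in total. A stage falls in the stated interval with probability $O(p\log(1/\eta))=O(\eta)$. At any earlier stage the twins are heavy, so a twin can disappear only if it is trimmed. In that event it contributes at least $c/2$ to the saving. Links lost in this way cost at most $2\Delta$.

Finally, suppose that $e=uv$ satisfies (G2) but not (G3). Call a step *exclusive* for a twin if that twin is the only arc of $B^*$ leaving the active set containing its tail. That set cannot contain the other end of $e$. Each twin has at least $(1-\zeta)c$ exclusive steps.

Say that the last exclusive step of the twin at $u$ comes no later than that of the twin at $v$. At least $c/2$ exclusive steps of the twin at $u$ occur at times $t>c/\eta$. Consider such a step, with active set $S\ni u$. Then or later, $v$ lies in an active set not containing $u$. So $v$ has no tight path to $S$, and has one to $r$ or to another active set. The arc $u\to v$ shows that $S$ is crowded. Each crowded set and step is counted for only one link. By Lemma 2.2, these links cost at most $4\eta D\le8\eta\,\mathrm{OPT}$. ■

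The *window* of a good link consists of the times $t_e\le t<t_e+2c$. Every time $t$ in the window is eligible and satisfies
$$c\le t/\eta,\qquad 8\lambda t\le\eta c,\qquad t^-\le\lambda\eta c .\tag{4}$$

A twin of a good link is *open* at time $t$ if $t$ is in the window and its reduced cost is at least $\eta c$. An open arc is *loose* if it is trimmed, or if the part of its path $P_a$ after it has reduced cost at least $\lambda t$. Let $L_t$ be the number of loose arcs.

**Lemma 5.3** $\mathbb E\big[\sum_tL_t\big]=O(\eta)\,\mathrm{OPT}$.

*Proof:* We show that a long stage would profit from loose arcs. Fix an eligible time $t$, and let $k$ be the number of trimmed open arcs.

For an untrimmed loose arc $\alpha$ with head $s$, let $Q$ be the shortest initial part of its path after $\alpha$ that has $\rho(Q)\ge\lambda t$. By (4), only the last arc of $Q$ can be open. Hence these paths $Q$ are pairwise arc-disjoint. Discard $\alpha$ if $Q$ contains a heavy arc, or if its twin $\alpha'$ is open and trimmed. At least $L_t-2k-h_t$ arcs remain.

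Since the path of $\alpha$ continues through $s$, the twin $\alpha'$ is either trimmed or last on its own path. It follows that each set $\{\alpha,\alpha'\}\cup Q$ meets at most three others. Select at least a quarter of these sets, pairwise disjoint.

Consider a selected set, with link $e$. Name the ends of $e$ so that $u\to s$ has no more load than $v\to s$, choosing $u\to s=\alpha$ in case of a tie. Then $u\to s$ is open and untrimmed, and $v\to s$ has load at least $\eta c$. We check that a long stage would insert a suitable compound arc.

First, $u$ and $v$ lie in different nodes. Otherwise, every later step that loads one twin would load both from the same set. The reduced cost $\rho(u\to s)\ge\eta c$ would then contradict (G2).

Second, by (G2) and (4), there are at least $\eta c/2$ steps of the current period in which $v\to s$ was the only arc of $Z$ leaving the active set of $v$. Let $Y$ be that set in the last such step. Then $b(v,Y)\ge4\lambda t$. The path of $Z$ from $s$ avoids $Y$, for it could leave $Y$ only by returning to $s$. Expanding the jumps of $Q$ into tight paths preserves this property and adds nothing to $\rho^Y(Q)$.

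So there is a compound arc from $u$ to the end of $Q$ with reduced cost at most
$$\rho(u\to s)+\rho^Y(Q)-\lambda t/2 .$$

If $\alpha=u\to s$, we bypass $\alpha$ and $Q$ with this compound arc. If $\alpha=v\to s$, we replace $u\to s$ by the compound arc and $v\to s$ by $v\to u$, which has no larger reduced cost. This again bypasses $\alpha$ and $Q$. The path that ended with $u\to s$ now leads into the path of $\alpha$, which is earlier by Lemma 5.1. In both cases we release the bypassed vertices and obtain an arborescence that contains all untrimmed heavy arcs.

It remains to bound $\rho^Y(Q)-\rho(Q)$. This difference comes from moats $S\supsetneq Y$ that $Q$ leaves. They are of two kinds.

- Suppose that only one arc of $Z$ leaves $S$. Then $S$ contains $v$ and $s$ but not $u$. In this situation $v\to s$ receives no further load, so by (G2) it already has load at least $(1-\zeta)c$. All of that load falls on $v\to u$ too, and the load of $v\to u$ is at most $c$. So moats of this kind contribute at most $\zeta c\le\lambda t/4$.

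- Suppose that several arcs of $Z$ leave $S$. Since $b(v,Y)\ge4\lambda t$, the set $S$ was active only in steps $\tau\ge4\lambda t$. The paths $Q$ are disjoint, so over all selected sets these moats contribute at most $2\sum_{4\lambda t\le\tau<t}x_\tau$.

Including the saving from trimming, we obtain
$$g^L_t\ \ge\ 8\lambda tk+\frac{\lambda t}{16}(L_t-2k-h_t)-2\sum_{4\lambda t\le\tau<t}x_\tau\ \ge\ \frac{\lambda t}{16}(L_t-h_t)-2\sum_{4\lambda t\le\tau<t}x_\tau .$$
Divide by $\lambda t/16$ and sum over the eligible times:
$$\sum_tL_t\le2\eta\,\mathrm{OPT}+\frac{16}{\lambda}\sum_t\frac{g_t^L}{t}+\frac{32}{\lambda}\ln\frac1\lambda\cdot\Xi .$$
By (3), $\mathbb E\sum_tg^L_t/t\le3\theta\,\mathrm{OPT}$ and $\mathbb E[\Xi]\le3p\theta\,\mathrm{OPT}$. The lemma follows. ■

### Paired links

Call a good link *paired* at time $t$ if each of its twins is open, is not loose, has load at least $\eta c$, and is the only arc of $Z$ leaving an active set. Let $K_t$ be the number of paired links.

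**Lemma 5.4** $\mathbb E\big[\sum_tK_t\big]\ge(1-O(\eta))\,\mathrm{OPT}$.

*Proof:* For a twin $\alpha$ of a good link, let $i_\alpha$ be the number of steps, among the first $c$ of its window, in which it receives no load. At time $t_e$ its reduced cost is at least $(1-\eta)c-1$, and the reduced cost falls by at most one per step. Therefore $\alpha$ is open for at least $(1-O(\eta))c+i_\alpha$ steps. To see this, note that if $\alpha$ ceases to be open within the first $c$ steps, then $i_\alpha=O(\eta c)$. Otherwise each of the $i_\alpha$ steps delays that event by one.

On the other hand, each path $P_a$ contains at most one open arc that is not loose. So at time $t$ there are at most $\nu_t+x_t+L_t$ open arcs. Summing over $t$, and using $D+\Xi\le2\,\mathrm{OPT}$ from (3), we get
$$2(1-O(\eta))\,c(\mathcal G)+\sum_\alpha i_\alpha\le2\,\mathrm{OPT}+\sum_tL_t .$$
By Lemmas 5.2 and 5.3, $\mathbb E\sum_\alpha i_\alpha=O(\eta)\mathrm{OPT}$.

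Now consider the first $c$ steps of the window of a good link. Remove those in which a twin is loose or receives no load. Of the remaining steps, only $O(\eta c)$ can have a twin that is not open, has load below $\eta c$, or leaves its active set together with another arc of $Z$. In all the others the link is paired. Hence
$$\sum_tK_t\ge(1-O(\eta))\,c(\mathcal G)-\sum_\alpha i_\alpha-\sum_tL_t .$$
Taking expectations finishes the proof. ■

**Lemma 5.5** For every $t$ we have $g^S_t\ge2\theta tK_t$. Moreover,
$$\sum_tR_t\ge\sum_tK_t-\big(\tfrac12+O(\eta)\big)\mathrm{OPT}.$$

*Proof:* Let $e=uv$ be paired, with twins $u\to s$ and $v\to s$. The vertices $u$ and $v$ are the only anchors in two distinct active sets $X$ and $Y$. Say that $u$ precedes $v$. By Lemma 5.1, $P_v$ consists of the single arc $v\to s$.

Let $Q$ be the part of $P_u$ after $u\to s$, extended by a tight path to the anchor $a=h(w)$, where $w$ is the end of $P_u$. The arc $u\to s$ is not loose, so $\rho(Q)<\lambda t$. In particular $Q$ contains no heavy arc. No arc of $Q$ leaves an active set. Since $a$ precedes both $u$ and $v$, it is the root or lies in a third active set, and $Q$ meets no other active set.

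By (4), both $b(u,X)$ and $b(v,Y)$ are at least $4\lambda t$. A short stage would therefore insert compound arcs $u\to a$ and $v\to a$ of total reduced cost at most
$$\rho(u\to s)+\rho(v\to s)+\rho(Q)-2\theta t .$$
Replace $P_u$ and $P_v$ by these two arcs and release the interior of $P_u$. Different paired links use different paths, so all the replacements can be made together. This proves the first assertion.

We have $\rho(u\to s)=c-\operatorname{load}(u\to s)$ and $b(v,Y)\ge\operatorname{load}(v\to s)-\lambda\eta c$. By (4), the compound arc $u\to a$ is ripe once the two loads total at least $(1+\eta)c$. This total grows by two in every step in which $e$ is paired. So $e$ is paired without giving a ripe arc in at most $(\frac12+O(\eta))c$ steps. The pairs $\{X,Y\}$ of different paired links are disjoint, and the second assertion follows. ■

By (3) and Lemmas 5.4 and 5.5,
$$\mathbb E[\Delta]\ge2p\theta\,\mathbb E\sum_tK_t\ge(2-O(\eta))\,p\theta\,\mathrm{OPT},\qquad \mathbb E\sum_tR_t\ge\big(\tfrac12-O(\eta)\big)\mathrm{OPT}.$$
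This proves Lemma 3.2.

## 6 Overall Performance Guarantee

*Proof of Theorem 1.1:* The quantities $\nu_t$ and $R_t$ are determined before the random choice at time $t$, and an eligible time holds a short stage with probability $p/t$. Extending the sum in Lemma 3.1 to ineligible times only increases it. Hence the cover $J$ returned by the algorithm satisfies
$$\mathbb E[c(J)]\le2\,\mathrm{OPT}-\mathbb E[\Delta]+(1+\eta)\,p\theta\Big[\big(2+\tfrac\gamma5\big)\mathrm{OPT}-2\gamma\,\mathbb E\sum_tR_t\Big].$$

If $\mathbb E[\Delta]>3p\theta\,\mathrm{OPT}$, the right-hand side is at most $(2-p\theta/2)\,\mathrm{OPT}$. Otherwise Lemma 3.2 applies, and the right-hand side is at most
$$\Big(2-p\theta\big(\tfrac45\gamma-O(\eta)\big)\Big)\mathrm{OPT}.$$
For a sufficiently small absolute constant $\eta$, both bounds are at most $(2-p\theta\gamma/2)\,\mathrm{OPT}$.

We run the algorithm for every guess of $c_{\max}$ that leaves a feasible instance, and return the cheapest cover found. For large $n$, the factor $1+1/n$ lost in rounding the costs still leaves a ratio of $2-\varepsilon$ with $\varepsilon=p\theta\gamma/4$. ■

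## 7 Concluding Remarks

After Lemma 2.1, the proof uses only one property of the sets $H(e)$: each contains both ends of $e$. The guarantee therefore holds for the rooted reachability problem of Section 2 with any such sets and any free arcs.

We have made no attempt to optimize $\varepsilon$. It would be interesting to know whether the ratio $1.5+\epsilon$ of [13] can be reached for all intersecting families, and whether randomization is needed.

The main question left open is whether every uncrossable family can be covered within a factor less than 2. Our argument relies on an exact directed relaxation in which every vertex must reach one root. Steiner vertices, and solutions that fall into separate self-sufficient components, both destroy this structure.
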